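# The Exact Approximation Threshold of Power Allocation for Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well transmit power can be allocated in polynomial time for federated learning (FL) over an interference-limited uplink with $L$ workers, $n$ receive antennas, and matched filters. The problem, posed by Li, Perazzone, Swami, and Segarra, is to maximize the weighted number of correctly received local models under conditional rate and energy constraints. We identify a constant $\kappa$, independent of $L$ and $n$, with two properties. First, an explicit graph neural network with $O(\epsilon^{-1}\log L)$ layers and no trained weights meets all constraints and attains a fraction $\kappa-\epsilon$ of the optimum. This holds for every channel distribution whose gains exceed a constant multiple of $\sqrt n$. Second, attaining $\kappa+\epsilon$ is NP-hard. For mild constraints and waterfall threshold $m$, the constant is $\mathrm e^{-m}$ if $m\le1$ and $1/(\mathrm em)$ if $m\ge 1$. We also show that a constant ratio requires gains that grow polynomially in $n$, and that the threshold for weighted sum-rate on the same uplink is asymptotically $1/\ln\mathrm{SNR}$.

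## I. Introduction

In wireless federated learning (FL), a local model contributes to training only if its packet reaches the server intact [1], [2]. When workers share the spectrum, each transmission endangers the others. The server must therefore decide in every round who transmits and at what power.

Li, Perazzone, Swami, and Segarra [1] formulated this task for a multi-antenna uplink with fading, and trained a graph convolutional policy by a primal-dual method. Following [3], they proved that the duality gap vanishes and bounded the effect of parameterization on the dual value. The first result assumes that the optimal worker selection is known. The second also assumes that the network can approximate every admissible policy. Neither bounds the performance of a policy that can be computed efficiently. This leaves a basic question: *what is the strongest guarantee that any efficient policy, learned or not, can have?*

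Existing theory does not answer it. Power control is NP-hard [4], and with unrestricted gains, link selection is as hard to approximate as independent set [5]. Approximation algorithms such as [6], [7] rely on geometric path loss, whereas interference here is determined by arbitrary directions in $\mathbb C^n$. The closest structural result is due to Stańczak and Boche [8], who showed that symmetric positive semidefinite gain matrices give convex quality-of-service regions under weaker conditions than general matrices; see [9] for recent extensions. Matched filtering produces such a matrix only if each worker is also charged for interfering with itself. We show that the price of this fictitious self-interference is exactly the loss that every efficient algorithm must accept. To our knowledge, no ratio independent of $L$ and $n$ was previously known for the problem of [1].

Several of our tools have precedents. The relaxation is related to quadratic programs for independent sets [10], [11] and to the quadratic transform [12]. The network unrolls an iteration, as in [13]. That iteration extends the multiplicative update of [14], and its analysis adapts the potential of Eggermont [15]. The hardness proof combines partition systems in the style of Feige [16] with the quadratic phases of mutually unbiased bases [17]. Encoding exact covers by orthonormal vectors is familiar from column subset selection [18].

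**Contributions.**

i) We construct a graph neural network (GNN) of logarithmic depth that satisfies the conditional constraints and approaches an explicit ratio $\kappa$, without a selection oracle or a universality assumption (Theorem 1).

ii) We prove that exceeding $\kappa$ is NP-hard, for every waterfall threshold and every level of the rate and energy constraints (Theorem 2).

iii) We extend the guarantee to concave FL utilities, treat weak channels, and determine the threshold for weighted sum-rate (Corollary 1, Theorems 3 and 4).

**Paper outline.** Sections II and III give the model and the problem. Section IV presents the network and the two matching bounds. Section V contains the extensions, and Section VI concludes. Longer proofs are in the appendices.

**Notation.** Bold letters denote vectors and matrices, and $\mathrm e$ is Euler's number. For $\mathbf f\ge\mathbf 0$ we write $|\mathbf f|=\sum_i f_i$. Asymptotic notation treats the physical parameters $m,B,P_{\max},P_{\rm c},r_0,e_0$ as constants. Symbols introduced in an appendix are local to it.

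## II. System Model

### A. Federated Learning Uplink

We use the model of [1]. Worker $i\in\{1,\dots,L\}$ has channel $\mathbf h_i\in\mathbb C^n\setminus\{\mathbf 0\}$, transmit power $p_i$, and a weight $\omega_i\ge0$ that measures the value of its data. With noise variance $N_0$, let
$$\alpha_i=\|\mathbf h_i\|^2/N_0,\qquad \mathbf u_i=\mathbf h_i/\|\mathbf h_i\|,\qquad G_{ij}=|\mathbf u_i^H\mathbf u_j|^2 .$$
The channel-state matrix has entries $H_{ij}=G_{ij}\alpha_j$ and is known to the server. In terms of the received powers $x_i=\alpha_ip_i$, the signal-to-interference-plus-noise ratio (SINR) after matched filtering is
$$s_i=\frac{x_i}{1+\sum_{j\ne i}G_{ij}x_j}.\tag{1}$$
The rate is $R_i=B\ln(1+s_i)$. The local model is received correctly with probability $\phi(s_i)=\mathrm e^{-m/s_i}$, where $m>0$ is the waterfall threshold and $\phi(0)=0$.

### B. Structure of the Interference

The matrix $\mathbf G$ is symmetric, with entries in $[0,1]$ and unit diagonal. For $\mathbf y\in\mathbb R^L$, put $\mathbf Y=\sum_i y_i\mathbf u_i\mathbf u_i^H$. Then $\mathbf y^\top\mathbf G\mathbf y=\|\mathbf Y\|_F^2$, so $\mathbf G$ is positive semidefinite. Moreover, $(\mathbf G\mathbf y)_i=\mathbf u_i^H\mathbf Y\mathbf u_i\le\|\mathbf Y\|_F$ and $\operatorname{tr}\mathbf Y\le\sqrt n\|\mathbf Y\|_F$. Hence
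$$|\mathbf y|\,(\mathbf G\mathbf y)_i\le\sqrt n\;\mathbf y^\top\mathbf G\mathbf y\qquad\text{for all }\mathbf y\ge\mathbf 0\text{ and all }i.\tag{2}$$

We also use the Schur test. If $\mathbf M$ is symmetric with nonnegative entries and $\mathbf x>\mathbf 0$, then $2y_iy_j\le y_i^2x_j/x_i+y_j^2x_i/x_j$ gives
$$\mathbf y^\top\mathbf M\mathbf y\le\sum_i y_i^2\,\frac{(\mathbf M\mathbf x)_i}{x_i}.\tag{3}$$

## III. Problem Formulation

A policy maps $\mathbf H$, drawn from a distribution $\mathcal H$, to a power vector. We allow policies to flip coins, which can only increase the optimum. Let $P_{\rm c}>0$ be the static power consumption.

**Problem 1** ([1])**.** Find a policy that attains
$$
\begin{aligned}
P^\star=\sup\ \ &\textstyle\sum_i\omega_i\,\mathbb E[\phi(s_i)]\\
\text{s.t.}\ \ &\mathbb E[R_i\mid p_i>0]\ge r_0,\\
&\mathbb E\big[R_i/(p_i+P_{\rm c})\mid p_i>0\big]\ge e_0,\\
&0\le p_i\le P_{\max},\qquad\text{for all } i.
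\end{aligned}\tag{P1}
$$

The conditional constraints are void for a worker that never transmits. If workers have different constraint levels, our positive results hold with $r_0$ and $e_0$ equal to the largest ones.

The threshold is built from the following constants:
$$
\gamma=\max\Big\{m,\ \mathrm e^{\max\{r_0,\,e_0P_{\rm c}\}/B}-1\Big\},\qquad a=\frac{\phi(\gamma)}{\gamma},
$$
$$
b=\max_{\lambda\ge1}\lambda\mathrm e^{-m(\lambda-1)}=\begin{cases}\mathrm e^{m-1}/m,&m\le1,\\ 1,&m\ge1,\end{cases}\qquad\quad \boxed{\kappa=a/b.}\tag{4}
$$
We call the constraints *mild* if $\gamma=m$. In that case $\kappa=\mathrm e^{-m}$ for $m\le1$ and $\kappa=1/(\mathrm em)$ for $m\ge1$.

For intuition, take $m\ge1$. A group of $n/\gamma$ workers with random directions has SINR about $\gamma$ and delivers about $an$ packets. A group of $n$ orthogonal workers delivers about $bn$ packets. We will see that the worst case for an efficient policy is to miss such an orthogonal group.

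## IV. Methods

### A. The Proposed Architecture

Fix $\epsilon\in(0,1)$. For $\bar P\in(0,P_{\max}]$, define $\bar\gamma$ and $\bar a$ like $\gamma$ and $a$, with $P_{\rm c}+\bar P$ in place of $P_{\rm c}$. By continuity, we can choose $\bar P$, independently of $L$ and $n$, so that $\bar a\ge(1-\epsilon)a$. Set
$$A=\frac{\max\{1,\bar\gamma\}}{\bar P}\Big(1+\frac{\sqrt n}{\epsilon}\Big),\qquad\mathcal A=\{i:\alpha_i\ge A,\ \omega_i>0\}.\tag{5}$$
Workers outside $\mathcal A$ stay silent. If $\mathcal A$ is nonempty, we restrict all vectors and $\mathbf G$ to it. The policy $\Psi$ then applies two blocks.

**Message passing.** Each worker carries one scalar feature, initialized as $y_i^{(0)}=\sqrt{\omega_i}\,\sigma(m)/L$. Every layer computes
$$
y_i^{(t+1)}=\sqrt{\omega_i}\;\sigma\!\left(\frac{m\,(\mathbf G\mathbf y^{(t)})_i}{y_i^{(t)}}\right),\qquad
\sigma(\tau)=\begin{cases}\mathrm e^{-\tau/2},&\tau\le1,\\ \mathrm e^{-1/2}/\tau,&\tau\ge1.\end{cases}\tag{6}
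$$
The number of layers is $T=\lceil(1+3\ln(L/\sigma(m)))/\epsilon\rceil$.

**Readout.** With $\mathbf y=\mathbf y^{(T)}$, compute
$$\theta=\epsilon\,\frac{\mathbf y^\top\mathbf G\mathbf y}{|\mathbf y|},\qquad J_i=(\mathbf G\mathbf y)_i+\theta.\tag{7}$$
Independently of the others, worker $i$ transmits
$$\text{with probability }\frac{y_i}{\bar s_iJ_i}\ \text{ at power }\ p_i=\frac{\bar s_iJ_i}{\alpha_i\theta},\qquad\text{where }\bar s_i=\max\Big\{\bar\gamma,\frac{y_i}{J_i}\Big\}.\tag{8}$$

The network is permutation equivariant, and each layer costs one multiplication by $\mathbf G$. If $\mathcal H$ is non-atomic, a deterministic policy with the same objective and constraint values exists by [19].

### B. Optimality Analysis

Our only assumption is that the network is interference limited, in the following sense.

**(AS1)** Almost surely, $\alpha_i\ge A$ for all $i$.

The level $A$ grows like $\sqrt n$, while the array gain typically grows like $n$. Nothing is assumed about the directions $\mathbf u_i$ or their dependence.

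**Theorem 1.** *For every $\mathcal H$, the policy $\Psi$ is feasible for (P1). For every $\mathbf H$ and every power vector $\mathbf p\ge\mathbf 0$,*
$$\mathbb E_\Psi\Big[\sum_i\omega_i\phi(s_i)\,\Big|\,\mathbf H\Big]\ \ge\ (1-\epsilon)^3\kappa\sum_{i:\,\alpha_i\ge A}\omega_i\,\phi\big(s_i(\mathbf p,\mathbf H)\big).\tag{9}$$
*In particular, under (AS1) its value is at least $(1-\epsilon)^3\kappa P^\star$.*

*Proof.* For $v\in[0,1]$ and $\tau>0$, define
$$
\chi(v)=\begin{cases}2\mathrm e^{-1/2}v,&v\le\mathrm e^{-1/2},\\ v^2(1-2\ln v),&v\ge\mathrm e^{-1/2},\end{cases}\qquad
\eta(\tau)=\begin{cases}\mathrm e^{-\tau},&\tau\le1,\\ 1/(\mathrm e\tau),&\tau\ge1.\end{cases}
$$
The function $\chi$ is concave, nondecreasing, and continuously differentiable, with $\chi(0)=0$ and $\chi(1)=1$. Direct differentiation gives $\chi'(\sigma(\tau))=2\tau\sigma(\tau)$. Therefore
$$\max_{0\le v\le1}\{\chi(v)-\tau v^2\}=\eta(\tau),\quad\text{attained at }v=\sigma(\tau).\tag{10}$$
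Note also that $\mathrm e^{-\tau}\le\eta(\tau)\le1/(\mathrm e\tau)$.

For $\mathbf v\in[0,1]^{\mathcal A}$, write $y_i=\sqrt{\omega_i}\,v_i$ and set
$$X(\mathbf v)=\sum_i\omega_i\chi(v_i),\qquad Q(\mathbf v)=m\,\mathbf y^\top\mathbf G\mathbf y,\qquad F=X-Q.$$
The function $F$ is concave. We compare both sides of (9) with its maximum $F^\star$.

*Step 1: No allocation exceeds $\mathrm embF^\star$.* Fix $\mathbf p$. Silencing the workers outside $\mathcal A$ can only increase the sum on the right of (9), so assume they are silent. For $x_i>0$, let $\lambda_i=(\mathbf G\mathbf x)_i/x_i\ge1$ and $v_i=\sigma(m\lambda_i)$. Set $v_i=0$ otherwise. By (10), and by (3) on the transmitting workers,
$$\sum_{x_i>0}\omega_i\eta(m\lambda_i)=X(\mathbf v)-m\sum_{x_i>0}\lambda_iy_i^2\le F(\mathbf v)\le F^\star.\tag{11}$$
Since $1/s_i\ge\lambda_i-1$, we have
$$\phi(s_i)\le\mathrm e^{-m(\lambda_i-1)}\le\mathrm emb\,\eta(m\lambda_i).$$
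If $m\lambda_i\ge1$, the last inequality is the definition of $b$. If $m\lambda_i<1$, then $m<1$ and $\mathrm emb=\mathrm e^m$, so it is an equality. Thus the sum on the right of (9) is at most $\mathrm embF^\star$.

*Step 2: Feasibility.* From now on, $\mathbf y=\mathbf y^{(T)}$ and $v_i=y_i/\sqrt{\omega_i}$. By (2), $J_i/\theta\le1+\sqrt n/\epsilon$. Since $y_i\le J_i$, we have $\bar s_i\le\max\{1,\bar\gamma\}$. Hence (5) gives $p_i\le\bar P$.

Given $\mathbf H$, worker $j$ has mean received power $y_j/\theta$. By independence,
$$\mathbb E\Big[\frac1{s_i}\,\Big|\,\mathbf H,\,p_i>0\Big]=\frac{\theta+\sum_{j\ne i}G_{ij}y_j}{\bar s_iJ_i}\le\frac1{\bar s_i}.\tag{12}$$
The map $t\mapsto\ln(1+1/t)$ is convex and decreasing. Jensen's inequality therefore gives
$$\mathbb E[R_i\mid\mathbf H,\,p_i>0]\ge B\ln(1+\bar\gamma)\ge\max\{r_0,\ e_0(P_{\rm c}+\bar P)\}.$$
Together with $p_i\le\bar P$, this proves both constraints, even conditionally on $\mathbf H$.

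*Step 3: The value of $\Psi$.* The map $t\mapsto\mathrm e^{-mt}$ is also convex and decreasing. Put $z_i=y_i/J_i$. By (12), worker $i$ delivers its model with probability $q_i\ge z_i\phi(\bar s_i)/\bar s_i$. We claim that
$$q_i\ge\mathrm em\bar a\;\eta(m/z_i).\tag{13}$$
If $z_i\le\bar\gamma$, then $q_i\ge\bar az_i$, and (13) follows from $\eta(\tau)\le1/(\mathrm e\tau)$. If $z_i>\bar\gamma\ge m$, then $q_i\ge\eta(m/z_i)$, and (13) follows from $\mathrm em\bar a\le1$.

**Lemma 1.** *The output of (6) satisfies $F(\mathbf v)\ge(1-\epsilon)F^\star$ and $Q(\mathbf v)\le F(\mathbf v)$.* (The proof is in Appendix A.)

By (10), (7), and Lemma 1,
$$\sum_i\omega_i\,\eta\Big(\frac{mJ_i}{y_i}\Big)\ge X(\mathbf v)-m\sum_iy_iJ_i=F(\mathbf v)-\epsilon Q(\mathbf v)\ge(1-\epsilon)^2F^\star.\tag{14}$$
So the left side of (9) is at least $(1-\epsilon)^3\mathrm emaF^\star$. Step 1 completes the proof. ∎

Deep fades cost little. Without (AS1), inequality (9) still gives a value of at least
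$$(1-\epsilon)^3\kappa\Big(P^\star-\sum_i\omega_i\Pr[\alpha_i<A]\Big).$$
For independent Rayleigh entries with mean per-antenna gain $g_i$, we have $\Pr[\alpha_i<A]\le(A/g_i)^n/n!$. For fixed $g_i$ and $\epsilon$, this is $\mathrm e^{-\Omega(n\log n)}$.

### C. A Matching Converse

**Theorem 2.** *Fix any $m,B,P_{\max},P_{\rm c},\epsilon>0$ and $r_0,e_0\ge0$. Given an instance of (P1) and a number $V$, it is NP-hard to distinguish $P^\star\ge V$ from $P^\star\le(\kappa+\epsilon)V$. This holds even for a deterministic channel with $\omega_i=1$ and $\alpha_i=n$ for all $i$.*

These instances satisfy (AS1) for large $n$, so Theorems 1 and 2 match.

*Proof.* We start from the following gap result. For unit vectors with matrix $\mathbf G$, write $D(\mathbf f)=\sum_{i\ne j}G_{ij}f_if_j$.

**Lemma 2.** *There is $\delta=O(1/\log^2n_0)$ for which the following is NP-hard. Given $\mathrm{poly}(n_0)$ unit vectors in $\mathbb C^{n_0}$, distinguish between two cases.*

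- *YES: the vectors include an orthonormal basis.*
- *NO: $D(\mathbf f)\ge(1-\delta)|\mathbf f|^2/n_0-\delta|\mathbf f|$ for every $\mathbf f$ with entries in $[0,1]$.*

(The proof is in Appendix B.)

Let $\lambda=\max\{1,1/m\}$, which is the maximizer in (4), and let $c=\lceil\lambda\rceil$. Choose $\vartheta\in[0,1]$ with $1+(c-1)\vartheta=\lambda$. Choose unit vectors $\mathbf w_1,\dots,\mathbf w_c\in\mathbb R^c$ with pairwise inner products $\sqrt\vartheta$. For each vector $\mathbf u_i$ of Lemma 2 and each $k\le c$, create a worker with direction $\mathbf u_i\otimes\mathbf w_k$. There are $n=cn_0$ antennas. Give every worker weight $1$ and gain $n$, and put $Z=n/\lambda$.

*YES case.* Only workers derived from the basis transmit, and they use power $P_{\max}$. Let $\xi=(\ln n)^{-1/2}$.

With probability $1-\xi$, all $n$ of them transmit. Each then has $1/s=\lambda-1+o(1)$, so together they deliver $(1-o(1))n\mathrm e^{-m(\lambda-1)}=(1-o(1))bZ$ packets in expectation.

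With probability $\xi$, only the workers with one uniformly chosen index $k$ transmit. They are orthogonal. Every conditional rate is therefore at least $(\xi/c)B\ln(1+nP_{\max})$, which tends to infinity. Both constraints hold for large $n$, and
$$P^\star\ge(1-o(1))\,bZ.\tag{15}$$

*NO case.* Let $D'$ be the form $D$ for the enlarged family. Given $f_{ik}\in[0,1]$, let $\mathbf f_k=(f_{ik})_i$ and $\bar{\mathbf f}=c^{-1}\sum_k\mathbf f_k$. Drop the pairs that share the index $i$, and then apply Lemma 2 and $\sum_k|\mathbf f_k|^2\ge|\mathbf f|^2/c$. This gives
$$D'(\mathbf f)\ge(1-\vartheta)\sum_kD(\mathbf f_k)+\vartheta c^2D(\bar{\mathbf f})\ge(1-\delta)\frac{|\mathbf f|^2}{Z}-\delta\lambda|\mathbf f|.$$

Now index the workers by $j$. Take any power vector and any $M>0$ with $M=O(\log n)$, and set $f_j=\min\{s_j,M\}/M$. Applying (3) to the off-diagonal interference matrix of the transmitting workers yields
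$$D'(\mathbf f)\le\sum_{p_j>0}f_j^2/s_j\le|\mathbf f|/M.$$
The two bounds on $D'$ imply
$$\sum_j\min\{s_j,M\}\le\frac{1+\delta\lambda M}{1-\delta}\,Z=(1+o(1))Z.\tag{16}$$

It remains to pass from SINRs to packets. The function $s\mapsto\eta(m/s)$ is concave and differentiable, dominates $\phi$, and equals $\phi$ on $[m,\infty)$. Its tangent at $\gamma$ gives $\phi(s)\le a\gamma+(am/\gamma)(s-\gamma)$. Let $\nu=a(1+\gamma)(1-m/\gamma)\ge0$. Since $\ln\frac{1+s}{1+\gamma}\le\frac{s-\gamma}{1+\gamma}$, we obtain
$$\phi(s)+\nu\ln\frac{1+s}{1+\gamma}\le as.\tag{17}$$
Every SINR is at most $nP_{\max}$. So the left side of (17) is at most $a\min\{s,M\}$, where $M=(1+\nu\ln(1+nP_{\max}))/a$.

If $\nu>0$, then $B\ln(1+\gamma)=\max\{r_0,e_0P_{\rm c}\}$. The constraints of (P1) then force
$$\mathbb E\Big[\mathbb 1(p_j>0)\ln\frac{1+s_j}{1+\gamma}\Big]\ge0.$$
For any $\nu\ge0$, we may thus sum over the transmitting workers, take expectations, and discard the logarithmic terms. By (16),
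$$P^\star\le(1+o(1))\,aZ.\tag{18}$$
The ratio of (18) to (15) tends to $\kappa$.

Finally, round the directions to rational unit vectors so that each $G_{ij}$ moves by at most $1/(Ln^3)$. This changes $D'(\mathbf f)$ by at most $|\mathbf f|/n^3$ and each $1/s$ in the YES case by at most $1/n^3$. Both bounds remain valid. ∎

The value of an efficient policy on these instances can be estimated by sampling. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy is feasible with ratio $\kappa+\epsilon$ on all of them. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the same is true of polynomial-size circuit families. This covers finite-precision neural networks of polynomial size, however long they were trained.

## V. Extensions

### A. Concave Federated Utilities

With heterogeneous data, the server may prefer a concave function of the delivery frequencies, such as their minimum. It then suffices to learn the $L$ weights by dual updates while keeping the network fixed.

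Let $g:\mathbb R^L\to\mathbb R$ be concave, nondecreasing, and $\Lambda$-Lipschitz in the Euclidean norm. Let $\mathcal W=\{\boldsymbol\omega\ge\mathbf 0:\|\boldsymbol\omega\|\le\Lambda\}$ and $\boldsymbol\omega^1=\mathbf 0$. In round $k\le N$, run $\Psi$ with weights $\boldsymbol\omega^k$, observe the delivery indicators $\mathbf S^k\in\{0,1\}^L$, and set
$$\mathbf z^k\in\arg\max_{\mathbf z\in[0,1]^L}\{g(\mathbf z)-\mathbf z^\top\boldsymbol\omega^k\},\qquad
\boldsymbol\omega^{k+1}=\operatorname{proj}_{\mathcal W}\Big(\boldsymbol\omega^k+\tfrac{\Lambda}{\sqrt{LN}}(\mathbf z^k-\mathbf S^k)\Big).$$

**Corollary 1.** *Suppose that the channels are independent draws from an unknown $\mathcal H$ satisfying (AS1). The constraints hold in every round. For the vector $\mathbf q$ of delivery probabilities of any policy,*
$$\mathbb E\,g\Big(\frac1N\sum_k\mathbf S^k\Big)\ge g\big((1-\epsilon)^3\kappa\,\mathbf q\big)-\Lambda\sqrt{L/N}.$$

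*Proof.* Feasibility follows from Theorem 1. The update is online subgradient descent on the convex losses
$$\ell_k(\boldsymbol\omega)=\max_{\mathbf z\in[0,1]^L}\{g(\mathbf z)+\boldsymbol\omega^\top(\mathbf S^k-\mathbf z)\}.$$
The subgradients have norm at most $\sqrt L$. The standard regret bound [20] gives $\sum_k\ell_k(\boldsymbol\omega^k)\le\sum_k\ell_k(\boldsymbol\omega)+\Lambda\sqrt{LN}$ for every $\boldsymbol\omega\in\mathcal W$. Choose $\boldsymbol\omega$ to be a supergradient of $g$ at $\bar{\mathbf S}=N^{-1}\sum_k\mathbf S^k$, so that $\sum_k\ell_k(\boldsymbol\omega)=Ng(\bar{\mathbf S})$. On the other hand, taking $\mathbf z=(1-\epsilon)^3\kappa\mathbf q$ and using (9) gives $\mathbb E\,\ell_k(\boldsymbol\omega^k)\ge g(\mathbf z)$. ∎

### B. Weak Channels

Gains that grow as any positive power of $n$ permit a constant ratio, and some such growth is necessary.

**Theorem 3.**

*(i) Take $\epsilon=1/2$, and suppose that $\alpha_i\bar P\ge2\Delta\max\{1,\bar\gamma\}$ almost surely for all $i$, where $\Delta\ge2$. Then a feasible polynomial-time policy has value at least*
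$$\frac{\kappa\,P^\star}{16\,\lceil\log_\Delta(1+2\sqrt n)\rceil}.$$

*(ii) For every $c>0$ there is $\beta>0$ such that approximating $P^\star$ with ratio $c$ is NP-hard on instances with all $\alpha_i\ge n^\beta$.*

*Proof.* See Appendix C. ∎

### C. Weighted Sum-Rate

The same network applies to the classical problem of maximizing $\sum_i\omega_i\ln(1+s_i)$ over $\mathbf p\in[0,P_{\max}]^L$ for a fixed channel. Let $\mathrm{SNR}=P_{\max}\max_i\alpha_i$.

**Theorem 4.** *Fix $\epsilon\in(0,1)$, and consider instances with $\alpha_iP_{\max}\ge1+\sqrt n/\epsilon$ for all $i$. A deterministic network of depth $O(\epsilon^{-1}\log L)$ attains the ratio $(1-\epsilon)^2/(1+\ln(1+\mathrm{SNR}))$. Attaining $(1+\epsilon)/\ln(1+\mathrm{SNR})$ is NP-hard.*

*Proof.* Run (6) and (7) with $m=1$ on the workers of positive weight, and use the received powers $x_i=y_i/\theta$. They are admissible because $y_i/\theta\le J_i/\theta\le1+\sqrt n/\epsilon$. We have
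$$\ln(1+s_i)\ge\frac{s_i}{1+s_i}=\frac{y_i}{J_i}=\mathrm e\,\eta(J_i/y_i).$$
By (14), the value is at least $(1-\epsilon)^2\mathrm eF^\star$. For any competing allocation and any transmitting worker,
$$\ln(1+s_i)\le\big(1+\ln(1+\mathrm{SNR})\big)\frac{s_i}{1+s_i},\qquad\frac{s_i}{1+s_i}\le\frac1{\lambda_i}=\mathrm e\,\eta(\lambda_i).$$
The first claim now follows from (11).

For the second claim, use the instances of Theorem 2 with $m=1$, for which $Z=n$. In the YES case, the basis achieves $(1-o(1))n\ln(1+\mathrm{SNR})$. In the NO case, (16) with $M=\ln(1+\mathrm{SNR})$ bounds the optimum by $(1+o(1))n$. ∎

## VI. Conclusion

In the interference-limited regime, the best polynomial-time guarantee for the FL power allocation problem of [1] is the constant $\kappa$ in (4). A GNN with one feature per worker and logarithmic depth comes arbitrarily close to it. Training may do better on a particular channel distribution, but under standard complexity assumptions it cannot improve the worst case.

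The results concern matched filters, perfect channel knowledge, and utilities of packet delivery rather than the training loss itself. The corresponding thresholds for adaptive receive filters and for noisy channel estimates are not addressed here.

## Appendix A: Proof of Lemma 1

Let $\mathbf v$ and $\mathbf v^+$ be consecutive iterates, and let $\tau_i=m(\mathbf G\mathbf y)_i/y_i$. All coordinates lie in $(0,1)$, and $v_i^+=\sigma(\tau_i)$. Write $d_i=\chi'(v_i^+)=2\tau_iv_i^+$.

*Monotonicity.* By (3), $Q(\mathbf v')\le\sum_i\omega_i\tau_i(v_i')^2$ for every $\mathbf v'$, with equality at $\mathbf v'=\mathbf v$. Together with (10), this gives $F(\mathbf v^+)\ge F(\mathbf v)$. It also gives
$$2Q(\mathbf v^+)\le\sum_i\omega_id_iv_i^+\le X(\mathbf v^+),\tag{19}$$
where we used $v\chi'(v)\le\chi(v)$. Hence $Q(\mathbf v^+)\le F(\mathbf v^+)$, which is the second claim.

*Progress in one layer.* Let $\mathbf v^\star$ maximize $F$. By concavity of $\chi$ and (19),
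$$X(\mathbf v^\star)-X(\mathbf v^+)\le\sum_i\omega_id_iv_i^\star-2Q(\mathbf v^+).$$
Since $\mathbf G$ is positive semidefinite,
$$Q(\mathbf v^\star)\ge2m\,\mathbf y^{\star\top}\mathbf G\mathbf y-Q(\mathbf v)=\sum_i\omega_id_iv_i^\star\frac{v_i}{v_i^+}-Q(\mathbf v).$$
Combining the two inequalities,
$$F^\star-F(\mathbf v^+)\le\sum_i\omega_iv_i^\star d_i\Big(1-\frac{v_i}{v_i^+}\Big)+Q(\mathbf v)-Q(\mathbf v^+).$$
The derivative $\chi'$ is nonnegative and nonincreasing. Whichever of $v_i$ and $v_i^+$ is larger, it follows that
$$d_i\Big(1-\frac{v_i}{v_i^+}\Big)\le d_i\ln\frac{v_i^+}{v_i}\le\int_{v_i}^{v_i^+}\frac{\chi'(t)}t\,dt.$$

*Telescoping.* Sum over the $T$ layers, and use monotonicity and $\chi'\le2\mathrm e^{-1/2}$:
$$T\big(F^\star-F(\mathbf v^{(T)})\big)\le2\mathrm e^{-1/2}\ln\frac L{\sigma(m)}\sum_i\omega_iv_i^\star+Q(\mathbf v^{(0)}).\tag{20}$$
The function $t\mapsto F(t\mathbf v^\star)$ on $[0,1]$ is maximized at $t=1$. Its derivative there is nonnegative, so $2Q(\mathbf v^\star)\le X(\mathbf v^\star)$. As $\chi(v)\ge v$, we get $\sum_i\omega_iv_i^\star\le X(\mathbf v^\star)\le2F^\star$.

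Since $G_{ij}\le1$, we also have
$$Q(\mathbf v^{(0)})\le m\sigma(m)^2\max_i\omega_i\le\eta(m)\max_i\omega_i\le F^\star.$$
The last step evaluates $F$ at a vector whose only nonzero entry is $\sigma(m)$. Because $4\mathrm e^{-1/2}<3$, the right side of (20) is at most $(1+3\ln(L/\sigma(m)))F^\star\le\epsilon TF^\star$. ∎

## Appendix B: Proof of Lemma 2

A Label Cover instance consists of a bipartite multigraph $(\mathcal U,\mathcal V,\mathcal E)$, an alphabet $\Sigma$, and a partial map $\pi_e$ from $\Sigma$ to $\Sigma$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $v$ to the label of $u$. The value is the largest fraction of edges that one labeling satisfies.

We use the following theorem of Dinur and Steurer [21, Corollary 1.4]. *For every constant $C>0$, given an instance of size $N$ with $|\Sigma|\le N$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-C}$.*

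Edge weights, if present, can be replaced by polynomially many parallel edges. This preserves value $1$ and otherwise changes the value by at most $1/N$. Taking $C=9$, we may assume that the NO value is at most $\rho^4$, where $\rho=(\log N)^{-2}$.

### A. From Labels to Sets

Call a label $\ell$ *admissible* for $v\in\mathcal V$ if $\pi_e(\ell)$ is defined on every edge at $v$ and agrees on parallel edges.

Choose a prime $q\ge\max\{N,|\mathcal E|/\rho\}$ of polynomial size, and identify $\Sigma$ with a subset of $\mathbb F_q$. Let $\Pi$ be a permutation of $\mathcal E$ that acts as a single cycle on the edges at each $u\in\mathcal U$. For $\boldsymbol\xi\in\mathbb F_q^2$ and $c\in\Sigma$, let $k_c\in\{0,\dots,q-1\}$ represent $\xi_1c+\xi_2$. For uniform $\boldsymbol\xi$, these variables are uniform and pairwise independent.

On the ground set $\Omega=\mathcal E\times\mathbb F_q^2$, define for each admissible pair
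$$S_{v,\ell}=\big\{(\Pi^{k_{\pi_e(\ell)}}e,\ \boldsymbol\xi):\ e\ni v,\ \boldsymbol\xi\in\mathbb F_q^2\big\}.$$
A labeling that satisfies every edge uses admissible labels. For each $\boldsymbol\xi$, it shifts all edges at $u$ by the same amount. Its sets therefore partition $\Omega$.

Given weights $f_{v,\ell}\in[0,1]$, enumerate the sets as $S_1,\dots,S_K$ and put
$$\mu=\sum_jf_j\frac{|S_j|}{|\Omega|},\qquad W=\sum_{j\ne j'}f_jf_{j'}\frac{|S_j\cap S_{j'}|}{|\Omega|}.$$

**Claim.** *In the NO case, $W\ge(1-6\rho)\mu^2-\rho\mu$.*

*Proof.* For $e=(u,v)$, let $g_e(c)=\sum_{\ell:\pi_e(\ell)=c}f_{v,\ell}$. Let $\bar g_u$ be the average of $g_e$ over the $d_u$ edges at $u$. Below, edges are drawn uniformly and vertices in proportion to their degree.

Draw $(e,\boldsymbol\xi)$ uniformly from $\Omega$, let $u$ be the endpoint of $e$ in $\mathcal U$, and put $e_c=\Pi^{-k_c}e$. The point lies in $S_{v,\ell}$ exactly when some $c$ satisfies $e_c\ni v$ and $\pi_{e_c}(\ell)=c$. By admissibility, this $c$ is unique. The total weight covering the point is thus $\sum_cg_{e_c}(c)$.

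Each $e_c$ is uniform, so $\mu=\mathbb E_u\|\bar g_u\|_1$. Squaring the covering weight and using $f_j^2\le f_j$ gives
$$\mathbb E_e\|g_e\|_2^2\le W+\mu.\tag{21}$$

Given $u$, the edge $e_c$ is uniform and independent of $\boldsymbol\xi$. For $c'\ne c$, the difference $k_c-k_{c'}$ falls in each residue class modulo $d_u$ with probability at least $\lfloor q/d_u\rfloor/q\ge(1-\rho)/d_u$. So every value of $(e_c,e_{c'})$ has probability at least $(1-\rho)/d_u^2$. Keep in $W$ only the pairs of sets that cover the point through different values of $c$. Then
$$
\frac{W}{1-\rho}\ge\mathbb E_u\sum_{c\ne c'}\bar g_u(c)\bar g_u(c')\ge\mathbb E_u\big(\|\bar g_u\|_1-\|\bar g_u\|_\infty\big)^2\ge(\mu-M)^2,\tag{22}
$$
where $M=\mathbb E_u\|\bar g_u\|_\infty$.

Label each $u$ by a maximizer $c_u$ of $\bar g_u$, so that $M=\mathbb E_e\,g_e(c_u)$. Call $v$ *exceptional* if some admissible label satisfies more than a fraction $\rho^2$ of its edges. The value is at most $\rho^4$, so exceptional vertices carry at most a fraction $\rho^2$ of all edges. By Cauchy–Schwarz and (21), they contribute at most $\rho\sqrt{W+\mu}$ to $M$. The other vertices contribute at most $\rho^2\mu$.

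If $W\ge\mu^2$, the claim holds. Otherwise $M\le2\rho\mu+\rho\sqrt\mu$, and so $2\mu M\le5\rho\mu^2+\rho\mu$. Substituting this into (22) proves the claim. ∎

### B. From Sets to Directions

Number the points of $\Omega$ as $1,\dots,|\Omega|$, and let $L_0=\sum_j|S_j|$. Choose an odd prime $r>\max\{K,|\Omega|,(L_0/\rho)^2\}$ of polynomial size. Let $\zeta$ be a primitive $r$th root of unity, and set $n_0=r|\Omega|$.

Let $\{\psi_{j,k}\}_k$ be a Fourier basis of $\mathbb C^{S_j}$, extended by zero to $\Omega$. Its nonzero entries have modulus $|S_j|^{-1/2}$. For $t\in\mathbb F_r$, define a vector in $\mathbb C^{\Omega\times\mathbb F_r}$ by
$$\mathbf u_{j,k,t}(w,z)=r^{-1/2}\,\psi_{j,k}(w)\,\zeta^{\,jwz^2+tz}.$$
For fixed $j$, these vectors are a product Fourier basis multiplied by a diagonal unitary. They therefore form an orthonormal basis of $\mathbb C^{S_j\times\mathbb F_r}$. A partition of $\Omega$ thus gives an orthonormal basis of $\mathbb C^{n_0}$, which settles the YES case.

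For $h\ne0$, the quadratic Gauss sum equals $\sum_z\zeta^{hz^2+tz}=\Gamma_h\zeta^{-t^2/(4h)}$, where $|\Gamma_h|=\sqrt r$. Hence, for $j\ne j'$,
$$
|\mathbf u_{j',k',t'}^H\mathbf u_{j,k,t}|^2=\frac1{r|S_j||S_{j'}|}\Big|\sum_{w\in S_j\cap S_{j'}}\varphi_w\,\zeta^{c_w(t-t')^2}\Big|^2.\tag{23}
$$
Here the $\varphi_w$ have modulus one and do not depend on $t,t'$. The elements $c_w=-1/(4(j-j')w)$ of $\mathbb F_r$ are distinct.

Expand the square in (23). The diagonal terms give the constant $|S_j\cap S_{j'}|/(r|S_j||S_{j'}|)$. Collect the remaining terms in a matrix $\mathbf E$, which is zero where $j=j'$. It has $L_0\times L_0$ blocks of size $r\times r$, indexed by the pairs $(j,k)$ and $(j',k')$.

For $c\ne0$, the matrix $[\zeta^{c(t-t')^2}]_{t,t'}$ is $\sqrt r$ times a unitary. Each block of $\mathbf E$ therefore has operator norm at most
$$\frac{|S_j\cap S_{j'}|^2\sqrt r}{r|S_j||S_{j'}|}\le r^{-1/2}.$$
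It follows that $\|\mathbf E\|\le L_0r^{-1/2}\le\rho$.

Given $\mathbf f$ with entries $f_{j,k,t}\in[0,1]$, let $f_j$ be the average over $(k,t)$, and define $\mu$ and $W$ from these averages. Then $|\mathbf f|=n_0\mu$, and the constant terms contribute exactly $n_0W$ to $D(\mathbf f)$. By the claim,
$$D(\mathbf f)\ge n_0W-\rho\|\mathbf f\|_2^2\ge(1-6\rho)\frac{|\mathbf f|^2}{n_0}-2\rho|\mathbf f|.$$
Since $N\le n_0\le N^{O(1)}$, we can take $\delta=6\rho=O(1/\log^2n_0)$. All entries can be computed to any polynomial precision in polynomial time. ∎

## Appendix C: Proof of Theorem 3

*(i)* Run (6) and (7) with $\epsilon=1/2$ on all workers of positive weight. By (2), $1<J_i/\theta\le1+2\sqrt n$. Let $K=\lceil\log_\Delta(1+2\sqrt n)\rceil$, and draw $k$ uniformly from $\{0,\dots,K-1\}$. Only workers with $\Delta^k<J_i/\theta\le\Delta^{k+1}$ may transmit. They apply (8) with $(2J_i,\Delta^k\theta)$ in place of $(J_i,\theta)$.

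Their received powers are at most $2\Delta\max\{1,\bar\gamma\}$, so $p_i\le\bar P$. Since $\Delta^k\theta+(\mathbf G\mathbf y)_i\le2J_i$, the bound in (12) still holds, and the policy is feasible. In place of (13), we get
$$q_i\ge K^{-1}\mathrm em\bar a\,\eta(2mJ_i/y_i).$$
The function $\tau\eta(\tau)$ is nondecreasing, so $\eta(2\tau)\ge\eta(\tau)/2$. By (14) and $\bar a\ge a/2$, the value given $\mathbf H$ is at least $\mathrm emaF^\star/(16K)$. Step 1 in the proof of Theorem 1 gives the result.

*(ii)* For every fixed ratio, there is a constant $d$ such that approximating the independence number with that ratio is NP-hard on graphs of maximum degree $d$ [22]. Take such a graph, with $N$ vertices and independence number $I$. It suffices to construct an instance with $I/2\le P^\star\le2I$.

Color the graph properly with colors $\operatorname{col}(v)\in\{1,\dots,d+1\}$, and let $n_v=N^{8\operatorname{col}(v)}$. Choose unit vectors $\mathbf w_v\in\mathbb R^N$ with inner product $1/d$ for adjacent pairs and $0$ for other distinct pairs. They exist because this Gram matrix is diagonally dominant.

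Represent $v$ by a group of $n_v$ workers, each with weight $1/n_v$ and gain $N$. Their directions are
$$\sqrt{1-\xi n_v^{-1/2}}\;\mathbf b_{v,j}+\sqrt{\xi n_v^{-1/2}}\;\mathbf w_v,\qquad j=1,\dots,n_v,$$
where the $\mathbf b_{v,j}$ are new coordinate vectors and $\xi>0$ is a small constant. The dimension is $n\le N^{8d+10}$, so we can take $\beta=1/(8d+10)$. The off-diagonal entries of $\mathbf G$ equal $\xi^2/n_v$ within a group and $\xi^2/(d^2\sqrt{n_un_v})$ between adjacent groups. All others are zero.

If the groups of an independent set transmit at full power, each of their workers has $1/s\le\xi^2+1/(NP_{\max})$. For small $\xi$ and large $N$, this is feasible and gives $\phi(s)\ge2/3$. Thus $P^\star\ge2I/3$.

Conversely, fix any power vector, and let $f_v$ be the average delivery probability in group $v$. Since $\phi(s)\le s/(\mathrm em)$ and $s_i\le x_i$, the total received power of this group is at least $\mathrm em\,n_vf_v$. If $u$ is a neighbor of smaller color, each worker in group $u$ suffers interference at least $\mathrm em\,\xi^2N^4f_v/d^2$. Its own received power is at most $NP_{\max}$. Hence $f_uf_v=O(N^{-3})$.

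For large $N$, the set $\{v:f_v\ge1/N\}$ is therefore independent, and $\sum_vf_v\le I+1\le2I$. The bounds $I/2\le P^\star\le2I$ persist when the directions are rounded to sufficiently fine polynomial precision. ∎

## References

[1] B. Li, J. Perazzone, A. Swami, and S. Segarra, "Learning to transmit with provable guarantees in wireless federated learning," arXiv:2304.09329, 2023.

[2] M. Chen, Z. Yang, W. Saad, C. Yin, H. V. Poor, and S. Cui, "A joint learning and communications framework for federated learning over wireless networks," *IEEE Trans. Wireless Commun.*, vol. 20, 2021.

[3] M. Eisen, C. Zhang, L. F. O. Chamon, D. D. Lee, and A. Ribeiro, "Learning optimal resource allocations in wireless systems," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[4] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, 2008.

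[5] M. H. L. Bodlaender and M. M. Halldórsson, "Beyond geometry: Towards fully realistic wireless models," arXiv:1402.5003, 2014.

[6] T. Kesselheim, "A constant-factor approximation for wireless capacity maximization with power control in the SINR model," in *Proc. SODA*, 2011.

[7] M. M. Halldórsson and T. Tonoyan, "The price of local power control in wireless scheduling," arXiv:1502.05279, 2015.

[8] S. Stańczak and H. Boche, "On the convexity of feasible QoS regions," *IEEE Trans. Inf. Theory*, vol. 53, pp. 779–783, 2007.

[9] R. L. G. Cavalcante, T. Piotrowski, and S. Stańczak, "Cellular, cell-less, and everything in between: A unified framework for utility region analysis in wireless networks," arXiv:2507.23707, 2025.

[10] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

[11] C. J. Luz, "An upper bound on the independence number of a graph computable in polynomial-time," *Oper. Res. Lett.*, vol. 18, 1995.

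[12] K. Shen and W. Yu, "Fractional programming for communication systems, Part I: Power control and beamforming," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[13] A. Chowdhury, G. Verma, C. Rao, A. Swami, and S. Segarra, "Unfolding WMMSE using graph neural networks for efficient power allocation," *IEEE Trans. Wireless Commun.*, vol. 20, 2021.

[14] M. E. Daube-Witherspoon and G. Muehllehner, "An iterative image space reconstruction algorithm suitable for volume ECT," *IEEE Trans. Med. Imaging*, vol. 5, 1986.

[15] P. P. B. Eggermont, "Multiplicative iterative algorithms for convex programming," *Linear Algebra Appl.*, vol. 130, 1990.

[16] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[17] W. K. Wootters and B. D. Fields, "Optimal state-determination by mutually unbiased measurements," *Ann. Phys.*, vol. 191, 1989.

[18] I. C. F. Ipsen and A. K. Saibaba, "Many (most?) column subset selection criteria are NP hard for a few columns," arXiv:2511.02740, 2025.

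[19] A. Dvoretzky, A. Wald, and J. Wolfowitz, "Relations among certain ranges of vector measures," *Pacific J. Math.*, vol. 1, 1951.

[20] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[21] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014; arXiv:1305.1979.

[22] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman, "Derandomized graph products," *Comput. Complexity*, vol. 5, 1995.
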